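# Formal interpretation of smooth systems in fixed dimension has polynomial smoothed complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering a temporal logic inquiry about a smooth black-box system to tolerance $\iota$ can require a number of simulations that grows as a power of $1/\iota$. This paper shows that a small random perturbation of the system removes this cost. We consider noise-free, discrete-time systems with fixed input and output dimensions. The map from initial states to signals is an arbitrary map of known smoothness, plus independent Matérn perturbations of that smoothness and of amplitude $\sigma$. For any finite set of polynomial predicates, an active learning algorithm lists every Boolean behaviour of the system, and lists only behaviours that occur up to tolerance $\iota$. The list answers all signal temporal logic inquiries over those predicates. Its simulation count and running time are polynomial in $\log(1/\iota)$, $\log(1/\delta)$, $1/\sigma$, the horizon, the smoothness bound and the size of the predicates. With probability $1-\delta$, this holds for all rational predicates simultaneously. A tight parameter valuation between two bracketing ones is found within a bound of the same form. Two lower bounds show why adaptive sampling and a restriction on the geometry of the target are needed.

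**Keywords:** cyber-physical systems; signal temporal logic; active learning; Gaussian processes; smoothed analysis

## 1. Introduction

The designer of a cyber-physical system (CPS) often knows it only through an expensive simulator. The designer's questions concern all initial states, including rare ones, and each answer suggests another question. Whether such an exchange is affordable depends on how many simulations an answer needs.

Chen, Sabato and Kong [1] call this task formal interpretation. An inquiry is a template in signal temporal logic (STL) [2], such as $\mathsf G(|Y|<\pi)$, 'the lateral offset always stays below $\pi$'. An answer is a valuation whose worst-case robustness lies in $(0,\iota)$ with probability $1-\delta$. They propose Gaussian process (GP) active learning to reduce the simulation cost, and name interactive use and flexible templates as further goals.

For a system of smoothness $\nu$ with $d$ inputs, order $\iota^{-d/\nu}$ simulations are necessary in the worst case, because a narrow bump can hide between the samples [3]. This cost is exponential in the number of bits of accuracy. We prove that in fixed dimension, with polynomial predicates, the cost becomes polynomial after a Matérn perturbation of the system. This is a smoothed analysis in the sense of Spielman and Teng [4], and it includes nondegenerate Matérn GP priors on the signals as a special case.

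*Related work.* Jin et al. [5] mine requirements by alternating falsification with parameter fitting. The method of [1] has a similar structure, and models the robustness as a GP. Ghosh et al. [6] observe that minima and maxima destroy smoothness, so they model the predicates separately. Astudillo and Frazier [7] use the same principle for composite objectives. The quantitative guarantees in [1,6] rest on information gain [8], which for Matérn kernels yields powers of $1/\iota$.

Faster rates are known for optimising one scalar function. De Freitas, Smola and Zoghi [9] obtain a nearly exponential asymptotic rate for four times differentiable kernels and a unique nondegenerate maximum. Grill, Valko and Munos [10] optimise a Brownian path with $O(\log^2(1/\iota))$ evaluations. Both results are sharper than ours in their own settings. Both use the small size of the nearly optimal set. In our problem, the initial states that nearly produce a behaviour may fill a neighbourhood of a surface or of a fractal.

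Coppola, Peruffo and Mazo [11] learn a list of behaviours from random simulations. They bound the probability that a random initial state produces an unlisted behaviour. Our guarantee, under stronger assumptions on the system, covers every initial state. We know of no earlier polylogarithmic simulation bound for general temporal logic inquiries at finite smoothness.

Several of our tools are established. Subdivision with local error bounds appears in [12,13], and decision up to a tolerance in [14]. Karp and Pearl [15] analyse tree search through branching processes. Lemma 2 is a form of Vitushkin's covering inequality [16], and Lemma 3 uses the second moment method for hitting probabilities [17].

*Contributions.* *First*, we bound the cost of deciding whether a perturbed vector-valued map reaches a set of bounded topological complexity (Theorem 2). The proof rests on a local dichotomy: a cell either has an appreciable chance of containing a solution, or has few expected descendants worth examining. *Second*, we recover the complete list of behaviours at a cost that is also polynomial in the horizon (Theorem 1), and use it to find tight valuations (Corollary 1). *Third*, we prove that a power of $1/\iota$ returns if sampling is nonadaptive or the target set is unrestricted (Proposition 1).

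Section 2 collects background, and Section 3 states the problems and the main theorem. Section 4 gives the search algorithm, which Section 5 applies to interpretation. Section 6 examines examples, and Section 7 concludes. The main proofs are in the Appendix.

## 2. Preliminaries

Throughout, $|\cdot|$ is the maximum norm and $X=[0,1]^d$. A *box* is a product of compact intervals, some of which may be points. Positive constants $c,C$ may change between occurrences. They depend only on $d$, the smoothness $\nu$, and the output dimension ($n$ or $m$ below).

### 2.1. Signal temporal logic

A signal is a sequence $s=(s_0,\dots,s_{T-1})$ in $\mathbb R^n$. STL formulas are built from predicates $f<\pi$ and $f\ge\pi$, Boolean connectives, and the operators $\mathsf F$ (eventually) and $\mathsf G$ (always). Time windows are nonempty and fit within the horizon.

The robustness $r(s,\varphi)$ [18] gives the two predicates the values $\pi-f(s_t)$ and $f(s_t)-\pi$. Negation changes the sign, $\wedge$ and $\mathsf G$ take minima, and $\vee$ and $\mathsf F$ take maxima. In a template $\varphi_\theta$, the thresholds and window endpoints are parameters.

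A *vocabulary* is a finite set of nonzero rational polynomials on $\mathbb R^n$. The *letter* of a point is the vector of their signs there. The *word* of a signal is its sequence of letters. The word determines the truth of every formula whose polynomials $f-\pi$ belong to the vocabulary.

### 2.2. Gaussian processes

Fix $\nu>0$, taken rational in statements about running time. Put
$$\ell=\lceil\nu\rceil-1,\qquad \alpha=\min(\nu,1),\qquad \omega(h)=h^\alpha\log(e/h).$$
For a vector-valued function on $X$, define
$$\|f\|=\max_{\operatorname{ord}\partial\le\ell}\ \sup_X|\partial f|+\max_{\operatorname{ord}\partial=\ell}\ \sup_{x\ne x'}\frac{|\partial f(x)-\partial f(x')|}{|x-x'|^{\nu-\ell}\log(e/|x-x'|)},$$
where $\partial$ ranges over partial derivatives. In particular, $|f(x)-f(x')|\le C\|f\|\,\omega(|x-x'|)$.

Let $Q\subset X$ be a cube with side $h$ and lower corner $x_Q$. Let $P$ be the Taylor polynomial of $f$ of degree $\ell$ at $x_Q$. For $x,x'\in Q$,
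$$|(f-P)(x)-(f-P)(x')|\le C\|f\|\,h^\nu\log(e/h)\,\omega(|x-x'|/h).\tag{1}$$
For $\nu\le1$ this follows from the definition. For $\nu>1$, apply Taylor's theorem to the gradient.

A *Matérn field* $g$ on $\mathbb R^d$ has independent, centred, stationary Gaussian coordinates of variance one. Each has spectral density proportional to $(1+|\zeta|_2^2)^{-\nu-d/2}$, and its correlation function is nonnegative. Each coordinate satisfies
$$\mathbb P(\|g_i\|>u)\le Ce^{-cu^2},\qquad \operatorname{Var}(g_i(x)-g_i(x'))\ge c|x-x'|^{2\alpha}\quad(x,x'\in X).\tag{2}$$
Indeed, the spectral formula bounds the variance of an increment of an $\ell$-th derivative over distance $h$ by $Ch^{2(\nu-\ell)}\log(e/h)$. Dudley's modulus of continuity gives $\|g_i\|<\infty$ almost surely, and Fernique's theorem gives the tail [19,20]. For the lower bound, restrict the spectral integral to $|\zeta|\le1$ or to $|\zeta|\asymp1/h$.

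### 2.3. Semialgebraic sets

A semialgebraic set is given by a Boolean combination of polynomial sign conditions. The *size* of a rational description is its length in bits, with polynomials written densely. The size therefore bounds their number and degrees. We use three facts, each for a fixed number of variables [21].

- **(S1)** A set described by at most $b$ real polynomials of degree at most $b$ has at most $(b+1)^C$ connected components.
- **(S2)** For rational input, quantifier elimination takes time polynomial in the size. So does listing all nonempty sign conditions, with an algebraic point in each.
- **(S3)** Polynomial maps do not increase the dimension of a semialgebraic set.

## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** The system assigns a signal $y(x)=(y_t(x))_{t<T}$ to each initial state $x\in X$. A simulation returns $y(x)$, to any requested precision, at one chosen $x$.

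**Assumption 2.** We have $y=\bar y+\sigma\xi$, where $0<\sigma\le1\le H$, the map $\bar y$ is arbitrary with $\|\bar y\|\le H$, and $\xi$ is a Matérn field with $nT$ coordinates. The field is drawn once. The algorithm knows $\nu$ and $H$, but not $\bar y$, $\sigma$ or $\xi$.

**Remark 1.** This model differs from that of [1]. The GP has finite smoothness and describes the signal rather than its robustness. Simulations are repeatable, so any disturbance must be fixed or included in $x$.

**Remark 2.** Consider a centred GP prior with covariance $\Sigma\otimes k$, where $k$ is a Matérn-$\nu$ kernel with arbitrary length scales. Let $\Sigma$, the covariance across times and outputs, have eigenvalues in $[\sigma^2,H^2]$. Comparing spectral densities gives $y=\bar y+c\sigma\xi$ with independent summands. By (2), $\|\bar y\|\le CH\sqrt{\log(2T/\delta)}$ with probability $1-\delta$. Conditioning on $\bar y$ thus reduces this prior to Assumption 2. Here $c,C$ also depend on the length scales.

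### 3.2. Problem statement

Let $\iota<1$ be a power of two, and put $R(\theta)=\min_{x\in X}r(y(x),\varphi_\theta)$. The first problem comes from [1].

**Problem 1.** (Tight valuation) *Find $\theta^*$ with $0<R(\theta^*)<\iota$.*

We approach it through a problem that involves no template.

**Problem 2.** (Complete list of behaviours) *Given a vocabulary, find a list of words, each with a witness in $X$, such that:*

1. *for every $x\in X$, the word of $y(x)$ is listed;*
2. *a listed word with witness $x$ is the word of some signal within $\iota$ of $y(x)$.*

**Remark 3.** The list answers any formula over the vocabulary without further simulation. If all listed words satisfy the formula, the system satisfies it from every initial state. Otherwise, a witness produces a signal within $\iota$ of a violation.

For a set $S$ of times, write $y_S=(y_t)_{t\in S}$.

**Problem 3.** (Reachability) *Given $S$ and $A\subset X\times\mathbb R^{n|S|}$, either return $(x,z)\in A$ with $|y_S(x)-z|\le\iota$, or correctly report that the graph of $y_S$ misses $A$.*

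**Theorem 1.** *There is $C=C(d,n,\nu)$ with the following property. Let Assumptions 1 and 2 hold, let $0<\delta\le1/2$, and put*
$$b_0=\lceil T+H+1/\sigma+\log_2(1/\delta)\rceil.$$
*With probability at least $1-\delta$, Algorithm 2 below solves Problem 2 for every vocabulary and every $\iota$ simultaneously. On this event, for a vocabulary of size $b$, its simulation count, list length and running time are at most*
$$\big(b_0+b+\log_2(1/\iota)\big)^C.$$

**Remark 4.** The proof is in Appendix 8.1. Since one event covers all vocabularies, the user may choose new predicates after seeing earlier answers. No margin or transversality condition is imposed on them.

## 4. Depth-first confidence bound active learning algorithm

The cubes of level $j$ are the closed dyadic subcubes of $X$ of side $2^{-j}$. Fix an order on the children of each cube. Depth-first traversal then orders each level.

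Put $H'=c_1\lceil H+\log_2(T/\delta)\rceil$. By (2), a large enough integer constant $c_1$ ensures $\mathbb P(\|y\|>H')\le\delta/2$.

To *fit* a cube $Q$ of level $j$, simulate at the $(\ell+1)^d$ points
$$x_Q+2^{-j}i/(\ell+1),\qquad i\in\{0,\dots,\ell\}^d.$$
Round the results to multiples of $2^{-\lfloor j\nu\rfloor}$, and form their tensor Lagrange interpolant $P_Q$. Interpolation reproduces Taylor polynomials of degree $\ell$, and its operator norm does not depend on $Q$. By (1), there is an integer constant $c_2\ge1$ such that $\|y\|\le H'$ implies, for all $Q$,
$$\sup_Q|y-P_Q|\le w_j:=c_2H'(j+1)2^{-\lfloor j\nu\rfloor}.\tag{3}$$

---

**Algorithm 1: Depth-first search**

**Input:** $S$, $A$, $\iota$.

Visit cubes depth first, starting from $X$. At a cube $Q$ of level $j$:

1. Fit $Q$.
2. Say that $Q$ *passes* if some $(x,z)\in A$ has $x\in Q$ and $|P_{Q,S}(x)-z|\le2w_j$.
3. If $Q$ passes and $3w_j\le\iota$, return such a pair and stop.
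4. If $Q$ passes and $3w_j>\iota$, visit its children.

If the traversal ends, report that the graph misses $A$.

---

Under (3), the algorithm solves Problem 3. A returned pair has error at most $3w_j$. Conversely, if $(x,y_S(x))\in A$, then every cube containing $x$ passes, so some pair is returned.

The cost depends on the geometry of $A\subset X\times\mathbb R^m$. Call $A$ *$L$-tame* if it is a countable union of compact sets and, for every polynomial map $P$ of degree at most $\ell$, the set
$$\{(x,v):(x,P(x)+v)\in A\}$$
meets every box in at most $L$ connected components. By (S1), semialgebraic sets of size $b$ are $(b+1)^C$-tame. Call $A$ *thin* if it is semialgebraic of dimension less than $d+m-d/\alpha$.

For $y:X\to\mathbb R^m$, define
$$\operatorname{gap}(Q,y)=\inf\{|y(x)-z|:(x,z)\in A,\ x\in Q\}.$$
Given $L$, a cube $Q$ of level $j$ is

- *near* if $\operatorname{gap}(Q,y)<3L^32^{-j\nu}$;
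- a *hit* if $\operatorname{gap}(Q,y)<2^{-L\nu}$;
- *active* if it is near and no earlier cube of its level is a hit.

**Theorem 2.** *There are $C,L_0$, depending only on $d,m,\nu$, with the following property. Let $L\ge L_0$ be an integer and $A$ a fixed $L$-tame set. Let $y=\bar y+\sigma\xi$, where $\xi$ is a Matérn field with $m$ coordinates, $\|\bar y\|\le L$ and $1/L\le\sigma\le1$. With probability at least $1-e^{-\sqrt L}$:*

*(a) each level $j\le L$ has at most $L^C$ active cubes;*

*(b) if $A$ is thin, each level $j\le L$ has at most $L^C$ near cubes, and level $L$ has none.*

**Remark 5.** The proof is in Appendix 8.2. The order of search matters. If $A$ is a hypersurface and $d>1$, the number of near cubes can grow exponentially with the level. Part (a) says that few of them precede the first hit.

## 5. Solutions

### 5.1. Complete list of behaviours

Searching for each word separately would involve exponentially many searches, each in dimension $nT$. We first subdivide until only boundedly many letters are in doubt at each initial state.

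Let $Z\subset\mathbb R^n$ be the union of the zero sets of the vocabulary, and put $q=\lfloor d/\alpha\rfloor+1$. For $x$ in a fitted cube $Q$ of level $j$, call time $t$ *undecided* if some $z\in Z$ has $|P_{Q,t}(x)-z|\le w_j$. The *partial word* at $x$ has a blank at each undecided time and the letter of $P_{Q,t}(x)$ at every other time.

---

**Algorithm 2: Listing all behaviours**

**Input:** A vocabulary and $\iota$.

Start with an empty list and process $X$. To process a cube $Q$:

1. Fit $Q$.
2. If some $x\in Q$ has at least $q$ undecided times, split $Q$ and process its children.
3. Otherwise, consider each partial word occurring in $Q$. Let $U\subset Q$ be the set where it occurs and $S$ its set of blanks.
   - If $S$ is empty, list the word, with any witness in $U$.
   - If not, consider each choice $(a_t)_{t\in S}$ of letters realised in $\mathbb R^n$. Run Algorithm 1 on
$$A=U\times\prod_{t\in S}\{z:\ z\text{ has letter }a_t\}.\tag{4}$$
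If it returns $(x,z)$, list the word completed by $(a_t)$, with witness $x$.

---

### 5.2. Satisfactory valuations

**Corollary 1.** *Let the predicates of $\varphi_\theta$ compare nonconstant rational polynomials with thresholds. Suppose we are given rational valuations $\theta^-,\theta^+$ that differ only in their thresholds and satisfy $R(\theta^-)\le0$ and $R(\theta^+)\ge\iota$. Let $b$ be the total size of these data. On the event of Theorem 1, Problem 1 can be solved on the segment between them with at most $(b_0+b+\log_2(1/\iota))^C$ simulations and steps.*

*Proof.* Write the polynomials and thresholds as $f_i,\pi_i$. Pushing negations to the predicates shows that the condition $r(s,\varphi_\theta)\ge\iota/2$ depends only on the word of $s$ over $\{f_i-\pi_i\pm\iota/2\}$. It can be evaluated from that word in polynomial time.

The event constructed in Appendix 8.1 includes $\|y\|\le H'$. Choose a power of two $\kappa\ge1$ that is a Lipschitz constant of all $f_i$ on $\{|z|\le H'+1\}$, with $\log\kappa$ polynomial in $b+b_0$. Solve Problem 2 with tolerance $\iota/(8\kappa)$. Accept $\theta$ if all listed words satisfy the condition, and reject it otherwise.

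Acceptance implies $R(\theta)\ge\iota/2$, and rejection implies $R(\theta)<5\iota/8$. Hence $\theta^+$ is accepted and $\theta^-$ is rejected. Bisect, keeping one endpoint of each kind, until the endpoints are within $\iota/4$. Since $R$ is 1-Lipschitz in the thresholds, the accepted endpoint has $\iota/2\le R<7\iota/8$. There are polynomially many tests, each of polynomial size. ∎

Repeating the procedure on other segments produces further points of the critical level set studied in [1], with no additional failure probability.

## 6. Case studies

### 6.1. Two hard examples

The perturbation alone does not make interpretation cheap.

**Proposition 1.** *Let $T=n=1$ and $\sigma=1$. There are $H,c,\delta_0>0$, depending only on $d,\nu$, such that for all small $\iota$ each of the following tasks needs a budget of at least $c\,\iota^{-d/(d+\nu)}$ simulations.*

*(a) Solving Problem 1 for $\mathsf G(y<\pi)$ with probability at least $3/4$, for every $\bar y$ with $\|\bar y\|\le H$, using simulation points chosen in advance.*

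*(b) Solving Problem 3 adaptively with probability at least $1-\delta_0$, for $\bar y=0$ and a certain union $A$ of $O(1/\iota)$ segments.*

The proof is in Appendix 8.3. The distance to the set in (b) is 1-Lipschitz. A polylogarithmic bound for reachability therefore cannot follow from Lipschitz continuity of the objective alone.

### 6.2. Inquiries for automotive mechatronic design

The bump test of [1] uses the template
$$\mathsf G(|Y|<\pi_1)\wedge\mathsf G(|F_z-F_0|<\pi_2)\wedge\mathsf G(a_{\rm heave}<\pi_3).$$
At a rational valuation, this involves five affine polynomials in three outputs. For a model satisfying our assumptions, one run of Algorithm 2 answers it in the sense of Remark 3. The same list answers, for instance, whether every excessive heave acceleration is followed within $\tau$ steps by $\tau'$ steps of acceptable lateral offset. It does so for all $\tau,\tau'$. Whether a given vehicle model satisfies Assumption 2 is a modelling question that we do not settle.

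## 7. Conclusions and future work

For Matérn-perturbed smooth systems in fixed dimension, all behaviours over a polynomial vocabulary can be recovered at a cost polynomial in the horizon and the number of bits of accuracy. One probability guarantee covers an entire interrogation, whatever formulas and rational thresholds are chosen during it.

The exponent supplied by the proof is large and grows with the dimensions, and we make no claim about practical performance. Its optimal value remains to be determined. Continuous time, unknown smoothness and discontinuous dependence on the initial state are also outside the present results.

## 8. Appendix

### 8.1. Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix 8.2.

*The event.* For each integer $B\ge b_0$, consider all pairs $(S,A)$ with $1\le|S|\le q$ and $A\subset X\times\mathbb R^{n|S|}$ semialgebraic of size at most $B$. There are at most $T^q2^{B+1}$ pairs. Put $L=L(B)=B^{c_3}$. Since $B\ge b_0\ge4$, we can choose the integer constant $c_3$ so that:

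- Theorem 2 applies to $y_S$ and $A$ for each pair;
- $w_j<L^32^{-j\nu}$ for $j\le L$, and $3w_L\le2^{-B}$;
- $\sum_{B\ge b_0}T^q2^{B+1}e^{-\sqrt{L(B)}}\le\delta/2$.

With probability at least $1-\delta$, we have $\|y\|\le H'$ and the conclusions of Theorem 2 hold for all these $B,S,A$. The remaining argument is deterministic on this event.

*Cost of Algorithm 1.* Take one such pair and $\iota\ge2^{-B}$. The first level $J$ with $3w_J\le\iota$ is at most $L$. We claim that every visited cube $Q$ that passes is active.

By (3), its gap is at most $3w_j$, so it is near. Suppose an earlier cube $Q'$ of its level is a hit. Then some $(x,z)\in A$ has $x\in Q'$ and $|y_S(x)-z|<2^{-L\nu}$. Since $2^{-L\nu}\le w_i$ for all $i\le J$, every cube containing $x$ passes down to level $J$. One chain of such cubes runs through $Q'$. The algorithm would therefore have stopped before visiting $Q$, which proves the claim.

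By Theorem 2(a), at most $1+2^d(L+1)L^C$ cubes are visited. The interpolants have size polynomial in $B$, because the nodes are rational and the values are rounded. By (S2), the whole search takes time polynomial in $B$.

*Cost of Algorithm 2.* Here 'polynomial' refers to $b_0+b+\log_2(1/\iota)$. For $|S|=q$, the set $X\times Z^S$ has polynomial size and codimension at least $q>d/\alpha$, so it is thin. Choose a polynomially bounded $B\ge b_0$ covering these sizes.

By (3), every split cube of level at most $L(B)$ is near for one of these at most $T^q$ sets. Theorem 2(b) shows that no cube of level $L(B)$ is split, and that polynomially many cubes are processed.

In a processed cube, the condition that a given time is undecided involves only $d+n$ variables. Eliminate the quantifiers separately for each time. Then list the sign conditions in $\mathbb R^d$ of the resulting polynomials, together with the vocabulary composed with each $P_{Q,t}$ and the faces of $Q$. By (S2), this takes polynomial time. It decides step 2 and yields the partial words and their sets $U$.

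There are polynomially many realised letters, and $|S|<q$ in step 3. So there are polynomially many sets (4), each of polynomial size. They depend on $y$, but the event covers every set of that size. Each call to Algorithm 1 therefore has polynomial cost.

*Correctness.* If $t$ is decided at $x$, the ball of radius $w_j$ about $P_{Q,t}(x)$ is connected, misses $Z$ and contains $y_t(x)$. Every nonblank letter is therefore correct.

Each $x\in X$ belongs to a set $U$ in some unsplit cube. Filling the blanks with the true letters of $y(x)$ gives a set (4) that meets the graph, so this word is listed. Conversely, suppose a search returns $(x,z)$. Replacing $y_t(x)$ by $z_t$ for $t\in S$ gives a signal within $\iota$ of $y(x)$ that has the listed word. When $S$ is empty, both conclusions are immediate. ∎

### 8.2. Proof of Theorem 2

Fix a smooth function $\chi$ that equals one on $X$ and has support in $(-1/3,4/3)^d$. Divide the cubes of side $h=2^{-j}$ into $2^d$ *classes* by the parities of the coordinates of $x_Q/h$. Within a class, the functions $\chi((x-x_Q)/h)$ have disjoint supports.

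**Lemma 1.** *There is $c_0\in(0,1]$ such that, for every level and class $\mathcal C$, a Matérn field can be realised as*
$$\xi(x)=\xi_0(x)+c_0h^\nu\sum_{Q\in\mathcal C}(\chi g_Q)\big((x-x_Q)/h\big).$$
*Here the $g_Q$ are Matérn fields, $\xi_0$ is a continuous Gaussian field, and all of these are independent.*

*Proof.* Treat one coordinate, and put $p=\nu+d/2$. For a finitely supported signed measure $\mu$, the variance of $\int\xi\,d\mu$ is a fixed multiple of the squared Sobolev norm
$$\|\mu\|_{-p}^2=\int|\hat\mu(\zeta)|^2(1+|\zeta|_2^2)^{-p}\,d\zeta.$$

Write $\chi_i=\chi(\cdot-i)$ for $i\in\mathbb Z^d$. The map $(u_i)\mapsto\sum_i\chi_iu_i$ is bounded from $\ell^2(\mathcal H^p)$ to the Sobolev space $\mathcal H^p$. For integer orders this follows from the Leibniz rule and bounded overlap, and interpolation gives all nonnegative orders. Taking adjoints,
$$\sum_i\|\chi_i\mu\|_{-p}^2\le C\|\mu\|_{-p}^2.$$

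Let $\mu_h$ be the image of $\mu$ under $x\mapsto x/h$. A change of variables and $1+h^2|\zeta|_2^2\ge h^2(1+|\zeta|_2^2)$ give $h^{2\nu}\|\mu_h\|_{-p}^2\le\|\mu\|_{-p}^2$. Hence
$$h^{2\nu}\sum_i\|\chi_i\mu_h\|_{-p}^2\le C\|\mu\|_{-p}^2.$$

For a small constant $c_0$, the covariance of $\xi$ minus that of the second term in the statement is thus positive semidefinite. Let $\xi_0$ have this covariance. Its increment variances are bounded by those of $\xi$, so it has a continuous version. ∎

Let $\operatorname{pr}_I$ denote projection onto the coordinates in $I$. The volume of the zero-dimensional space is one.

**Lemma 2.** *Let $\Gamma\subset\mathbb R^D$ be a bounded countable union of compact sets that meets every box in at most $\Lambda$ components. Then $\Gamma$ can be covered by at most*
$$2^D\Lambda\sum_{I\subset\{1,\dots,D\}}\frac{\operatorname{vol}(\operatorname{pr}_I\Gamma)}{\prod_{i\in I}\epsilon_i}$$
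*boxes with sides $\epsilon_1,\dots,\epsilon_D$.*

*Proof.* Translate the grid with these sides uniformly at random. For each closed cell meeting $\Gamma$, choose a face $F$ of least dimension that meets $\Gamma$. The cell itself counts as a face.

The relative boundary of $F$ misses $\Gamma$. Thus $\Gamma\cap F$ is nonempty, open and closed in the intersection of $\Gamma$ with the affine hull of $F$. Different chosen faces with the same hull give disjoint such sets. Each hull therefore accounts for at most $\Lambda$ faces, and each face belongs to at most $2^D$ cells.

A hull fixes a set $I$ of coordinates at a grid point of $\operatorname{pr}_I\Gamma$. The expected number of these points is $\operatorname{vol}(\operatorname{pr}_I\Gamma)/\prod_{i\in I}\epsilon_i$. Sum over $I$, and choose a translate that does no worse than the average. ∎

The next lemma is the local dichotomy.

**Lemma 3.** *There are $a,a',\Lambda_0>0$, depending only on $d,m,\nu$, with the following property. Let $\Lambda\ge\Lambda_0$, and let $K$ be the power of two in $[\Lambda^a,2\Lambda^a)$. Suppose that*

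- *$f:X\to\mathbb R^m$ satisfies $|f(u)-f(u')|\le\Lambda\,\omega(|u-u'|)$;*
- *$\Gamma\subset X\times\mathbb R^m$ is a countable union of compact sets and meets every box in at most $\Lambda$ components.*

*For a Matérn field $g$, put $\Psi(u,v)=f(u)+g(u)-v$. Let $N$ count the dyadic cubes of side $1/K$ that contain $u$ for some $(u,v)\in\Gamma$ with $|\Psi(u,v)|\le\Lambda K^{-\alpha}$. Then*
$$\mathbb EN\le\tfrac14\qquad\text{or}\qquad\mathbb P\big(|\Psi|\le e^{-\Lambda}\text{ somewhere on }\Gamma\big)\ge\Lambda^{-a'}.$$
*The first alternative holds if $\Gamma$ is thin.*

*Proof.* Give each $u$-coordinate weight $1/\alpha$ and each $v$-coordinate weight one. Call a set $I$ of coordinates *heavy* if its total weight $\operatorname{wt}(I)$ is at least $m$. Choose $\gamma\in(0,1]$ so that all other sets have weight at most $m-\gamma$. Put
$$a=\frac{2d/\alpha+3m+2}{\alpha\gamma},\qquad\eta=K^{-\alpha},\qquad\kappa=\eta^{d/\alpha+\gamma}.$$
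By (2), some $\lambda=C\sqrt{\log K}$ satisfies $\mathbb P(\|g\|>\lambda)\le K^{-d}/8$. For large $\Lambda$, we have $2\lambda+4\le\Lambda$, $\log(eK)\le\Lambda$ and $\Lambda\eta\le1$.

Divide $X$ into cubes $V$ of side $1/\lceil\Lambda^{2/\alpha}\rceil$. For large $\Lambda$, the oscillation of $f$ on each is at most one. Choose $u_V\in V$, and set
$$\Gamma_V=\{(u,v)\in\Gamma:u\in V,\ |v-f(u_V)|\le\lambda+2\}.$$
Each $\Gamma_V$ is the intersection of $\Gamma$ with a box, so Lemma 2 applies to it. If $\|g\|\le\lambda$, every point contributing to $N$ lies in some $\Gamma_V$.

*Case 1: every heavy projection of every $\Gamma_V$ has volume at most $\kappa$.*

This case includes thin sets. A heavy $I$ has $|I|\ge m-d(1/\alpha-1)$, which exceeds the dimension of a thin set. The projection is then null by (S3).

Apply Lemma 2 with sides $1/K=\eta^{1/\alpha}$ in $u$ and $\eta$ in $v$. The denominator for $I$ is $\eta^{\operatorname{wt}(I)}$. A heavy term is at most $\kappa\eta^{-d/\alpha-m}=\eta^{\gamma-m}$, and any other term is at most $\Lambda^m\eta^{\gamma-m}$. The union of the $\Gamma_V$ is therefore covered by at most
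$$C\Lambda^{2d/\alpha+m+1}\eta^{\gamma-m}$$
boxes that meet $\Gamma$. Fix a point of $\Gamma$ in each.

Suppose that $\|g\|\le\lambda$ and that a box contains a point contributing to $N$. At the fixed point of that box,
$$|\Psi|\le\Lambda\eta+\eta+C\Lambda\eta\log(eK)\le C\Lambda^2\eta.$$
This inequality has probability at most $C(\Lambda^2\eta)^m$, since $g(u)$ has bounded density. Each box projects onto at most $3^d$ of the cubes counted by $N$. Also $N\le K^d$ always. Consequently,
$$\mathbb EN\le\tfrac18+C\Lambda^{2d/\alpha+3m+1}\eta^\gamma\le\tfrac18+C/\Lambda\le\tfrac14.$$

*Case 2: some heavy projection $\operatorname{pr}_I\Gamma_V$ has volume greater than $\kappa$.*

Choose a compact subset of $\Gamma_V$ with the same property. Lift normalised Lebesgue measure from its projection by taking the lexicographically least point of each fibre. This gives a Borel probability measure $\mu$ on $\Gamma_V$. In the metric
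$$\rho\big((u,v),(u',v')\big)=\max(|u-u'|^\alpha,|v-v'|),$$
a ball of radius $r\le1$ has measure at most $Cr^{\operatorname{wt}(I)}/\kappa\le Cr^m/\kappa$. Put $\epsilon=e^{-\Lambda}$. Summing over dyadic radii gives
$$\iint\max(\rho,\epsilon)^{-m}\,d\mu\,d\mu\le C\Lambda/\kappa.\tag{5}$$

Let $\Phi=\mu\{|\Psi|\le\epsilon\}$. On $\Gamma_V$ we have $|v-f(u)|\le\lambda+3$, so
$$\mathbb E\Phi\ge c\,\epsilon^me^{-m(\lambda+4)^2/2}\ge c\,\epsilon^mK^{-C}.\tag{6}$$

For the second moment, fix $(u,v)$ and $(u',v')$, and write
$$r=|u-u'|^\alpha,\qquad D=g(u)-g(u'),\qquad\Delta=v-v'-f(u)+f(u').$$
If $|\Psi|\le\epsilon$ at both points, then $|D-\Delta|\le2\epsilon$, and $g(u)+g(u')$ lies in a fixed cube of side $4\epsilon$. The sum is independent of $D$, and its coordinates have variance at least two. The condition on the sum thus has probability at most $C\epsilon^m$.

By (2), the coordinates of $D$ have standard deviation $\varsigma\ge cr$, so its density is at most $Cr^{-m}$. If $|\Delta|\ge4\epsilon$, its density within $2\epsilon$ of $\Delta$ is also at most
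$$C\varsigma^{-m}e^{-|\Delta|^2/(8\varsigma^2)}\le C|\Delta|^{-m}.$$
It follows that
$$\mathbb P(|D-\Delta|\le2\epsilon)\le C\epsilon^m\max(r,|\Delta|,\epsilon)^{-m},$$
which is also true when $u=u'$.

The hypothesis on $f$ gives $|f(u)-f(u')|\le C\Lambda^2\max(r,\epsilon)$. Hence $\max(\rho,\epsilon)\le C\Lambda^2\max(r,|\Delta|,\epsilon)$. Together with (5), this yields
$$\mathbb E\Phi^2\le C\epsilon^{2m}\Lambda^{2m+1}/\kappa.$$
By (6) and the Cauchy–Schwarz inequality,
$$\mathbb P(\Phi>0)\ge\frac{(\mathbb E\Phi)^2}{\mathbb E\Phi^2}\ge c\,\kappa K^{-C}\Lambda^{-2m-1}\ge\Lambda^{-a'}$$
for a suitable constant $a'$. ∎

*Proof of Theorem 2.* Put $\Lambda=L^5$, and let $K=2^k$ be as in Lemma 3, so that $k=O(\log L)$. Write $W_j=L^32^{-j\nu}$. All estimates below hold for large $L$.

For a cube $Q$ of level $j\le L-k$, let $N_Q\le K^d$ count its near descendants of level $j+k$. Let $n_j$ count the active cubes of level $j$. The parent of a near cube is near, and every hit has a child that is a hit. Ancestors of active cubes are therefore active, and
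$$n_{j+k}\le\sum_{Q\text{ active of level }j}N_Q.\tag{7}$$

*Step 1: conditional independence.* Fix $j\le L-k$ and a class $\mathcal C$. Put $h=2^{-j}$ and $\tau=c_0\sigma h^\nu$. Use Lemma 1, and set $y^0=\bar y+\sigma\xi_0$. For $Q\in\mathcal C$ and $u\in X$,
$$y(x_Q+hu)=y^0(x_Q+hu)+\tau g_Q(u).$$
Given $y^0$, the restrictions of $y$ to these cubes are independent.

Let $\mathcal E$ be the event that $\|\xi\|\le L$ and all $\|g_Q\|\le L$. By (2) and a union bound over at most $1+2^{Ld}$ fields, $\mathbb P(\mathcal E^c)\le e^{-cL^2}$.

Call $Q$ a *candidate* if $\operatorname{gap}(Q,y^0)<2W_j$. On $\mathcal E$ we have $|y-y^0|\le W_j$ on $Q$. Since $3W_{j+k}\le W_j$, on that event
$$N_Q>0\ \Longrightarrow\ Q\text{ is a candidate}\ \Longrightarrow\ Q\text{ is near}.\tag{8}$$

*Step 2: the dichotomy.* Call $Q$ *poor* if $\mathbb E[N_Q\mid y^0]\le1/4$. Call it *rich* if it is not poor and $\mathbb P(Q\text{ is a hit}\mid y^0)\ge\Lambda^{-a'}$. These properties, like candidacy, depend only on $y^0$.

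For a polynomial map $P$ of degree at most $\ell$, define
$$f(u)=\tau^{-1}(y^0-P)(x_Q+hu),$$
$$\Gamma=\{(u,v)\in X\times\mathbb R^m:(x_Q+hu,\ P(x_Q+hu)+\tau v)\in A\}.$$
The set $\Gamma$ satisfies the hypothesis of Lemma 3 by tameness, and it is thin if $A$ is thin. Moreover,
$$3W_{j+k}/\tau\le\Lambda K^{-\alpha},\qquad\tau e^{-\Lambda}<2^{-L\nu}.$$
Suppose that, for a given $y^0$, *some* $P$ makes $f$ satisfy the hypothesis of Lemma 3. Applying the lemma to the conditional law of $g_Q$ shows that $Q$ is poor or rich. If $A$ is thin, it is poor.

On $\mathcal E$, such a $P$ exists. Take the Taylor polynomial of $y$ at $x_Q$, and write
$$f(u)=\tau^{-1}(y-P)(x_Q+hu)-g_Q(u).$$
We have $\|y\|\le2L$, $\log(e/h)\le L+1$ and $1/\sigma\le L$. So (1) bounds the increments of $f$ by $CL^3\omega\le\Lambda\omega$. This choice of $P$ serves only to establish existence, which is a property of $y^0$. No conditioning on $\mathcal E$ is involved.

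*Step 3: rich candidates.* Condition on $y^0$, and list the rich candidates in traversal order. Put $M=\lceil L\Lambda^{a'}\rceil$. If there are at least $M$, independence shows that one of the first $M$ is a hit, except with probability $e^{-L}$. Outside this exception, at most $M$ rich candidates are active. They contribute at most $MK^d$ to (7).

*Step 4: poor candidates.* Still conditioning on $y^0$, list the poor candidates as $Q_1,Q_2,\dots$ in traversal order. By convexity,
$$\mathbb E[e^{N_{Q_i}/K^d}\mid y^0]\le1+\frac{e-1}{4K^d}\le e^{1/(2K^d)}.$$
Thus $\exp\big(K^{-d}\sum_{i\le r}(N_{Q_i}-1/2)\big)$ is a nonnegative supermartingale in $r$. By the maximal inequality, except with probability $e^{-L}$,
$$\sum_{i\le r}N_{Q_i}\le r/2+LK^d\qquad\text{for all }r.\tag{9}$$

On $\mathcal E$, all candidates are near by (8). The active poor candidates therefore form an initial segment of the list. Combining (8), (9) and Step 3, with probability at least $1-3e^{-L}$,
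$$\sum_{Q\in\mathcal C\text{ active}}N_Q\le\tfrac12\#\{Q\in\mathcal C\text{ active}\}+K^d(L+M).\tag{10}$$

*Step 5: iteration.* Inequality (10) concerns $y$ alone. We may therefore take a union bound over levels and classes, although their decompositions differ. Except with probability $3\cdot2^d(L+1)e^{-L}$,
$$n_{j+k}\le\tfrac12n_j+2^dK^d(L+M)\qquad(0\le j\le L-k).$$
Since $n_j\le K^d$ for $j<k$, induction gives $n_j\le2^{d+1}K^d(L+M)\le L^C$. This proves (a).

*Step 6: thin sets.* Let $A$ be thin, and let $\bar n_j$ count the near cubes of level $j$. On $\mathcal E$, all cubes of the class are poor. Applying (9) to the whole list gives
$$\bar n_{j+k}\le\tfrac12\bar n_j+2^dK^dL,$$
with the same bound on the exceptional probability. Hence $\bar n_j\le L^C$ for $j\le L$.

To prove extinction, use both implications of (8) and the definition of a poor cube:
$$\begin{aligned}\mathbb E\sum_{Q\in\mathcal C}N_Q&\le\tfrac14\,\mathbb E\#\{\text{candidates in }\mathcal C\}+2^{Ld}\,\mathbb P(\mathcal E^c)\\&\le\tfrac14\,\mathbb E\#\{\text{near cubes in }\mathcal C\}+2^{Ld+1}\,\mathbb P(\mathcal E^c).\end{aligned}$$
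Summing over classes gives $\mathbb E\bar n_{j+k}\le\frac14\mathbb E\bar n_j+e^{-L}$. Therefore
$$\mathbb P(\bar n_L>0)\le K^d4^{-\lfloor L/k\rfloor}+2e^{-L}.$$
Since $k=O(\log L)$, all the exceptional probabilities sum to at most $e^{-\sqrt L}$. This proves (b). ∎

### 8.3. Proof of Proposition 1

A smooth compactly supported function equal to one on the support of $\chi$ belongs to the Cameron–Martin space of a Matérn field. Splitting off its Gaussian coefficient from each $g_Q$ in Lemma 1 gives, for each class,
$$\xi(x)=\xi_1(x)+\tau\sum_{Q\in\mathcal C}\beta_Q\,\chi((x-x_Q)/h),\qquad\tau=c_4h^\nu.\tag{11}$$
The $\beta_Q$ are independent standard normals, independent of $\xi_1$. We condition on the algorithm's internal randomness throughout.

*(a)* Let $\psi$ be smooth and supported in $D=[-1/3,1/3]^d$, with $\psi(0)=1$. Choose $M$ with $\mathbb P(\max_X|\xi|<M/2)\ge0.9$. Take $\bar y=M\psi(\cdot-U)$, where $U$ is uniform on $[1/3,2/3]^d$ and independent of $\xi$. The norms of these maps are bounded by a constant $H$.

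Let $V$ be the lexicographically first maximiser of $M\psi+\xi(U+\cdot)$ on $D$. By stationarity, $V$ is independent of $U$, so $U+V$ has density at most $3^d$. With probability at least $0.9$, this point maximises $y$ on $X$.

Given $N\ge1$ simulation points, call a cube $Q$ *unseen* if $\chi((\cdot-x_Q)/h)$ vanishes at all of them. At most $2^dN$ cubes are not unseen. Choose a dyadic $h\asymp N^{-1/d}$ so that their total volume is at most $3^{-d}/10$. With probability at least $0.8$, the maximum of $y$ is then attained in an unseen cube.

Success requires the output $\pi^*$ to satisfy $0<\pi^*-\max_Xy<\iota$. For an unseen $Q$, use (11) for its class and condition on everything except $\beta_Q$. The output is then fixed, whereas $\max_Qy$ equals a constant plus $\tau\beta_Q$. Hence
$$\mathbb P\big(0<\pi^*-\max_Qy<\iota\big)\le\iota/\tau.$$
Summing over $Q$ gives $3/4\le0.2+C\iota h^{-d-\nu}$, so $N\ge c\,\iota^{-d/(d+\nu)}$.

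*(b)* Choose a dyadic $h$ with $h^{d+\nu}\asymp\iota$. Fix a class $\mathcal C$, which has $M=(2h)^{-d}$ cubes, and put
$$A=\{(x_Q,z):Q\in\mathcal C,\ |z|\le3,\ \operatorname{dist}(z,\tau\mathbb Z)\le\iota\}.$$
This is a union of $O(1/\iota)$ segments.

Reveal $\xi_1$ to the algorithm. Each simulation depends on at most one $\beta_Q$, which we also reveal. Count a returned point as one further simulation.

Call $Q$ *valid* if $\operatorname{dist}(y(x_Q),\tau\mathbb Z)\le2\iota$. A correct returned point must be $x_Q$ for a valid $Q$. Since $\iota/\tau\asymp h^d$, each newly revealed cube is valid with conditional probability at most $Ch^d$. Choose a small constant $c\le1/4$. If $N+1\le cM$, the probability of revealing any valid cube is at most $1/4$.

Each $\xi_1(x_Q)$ is centred with variance at most one. By the Chebyshev and Markov inequalities, with probability at least $1/2$, at least half the cubes have $|\xi_1(x_Q)|\le2$. So with probability at least $1/4$, no revealed cube is valid and at least $M/4$ of these cubes remain unrevealed.

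Given everything revealed, each of these remaining cubes has $(x_Q,y(x_Q))\in A$ with probability at least $c'h^d$, independently of the others. The graph therefore meets $A$ with conditional probability bounded below by a positive constant. In that case, either form of answer is wrong. For a small enough $\delta_0$, success with probability $1-\delta_0$ thus requires $N+1>cM\asymp\iota^{-d/(d+\nu)}$. ∎
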